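# Kernel Density Estimation for Spatial Processes: Sharp $L_1$ Consistency Criteria over Stability Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $\mathbb R^d$-valued random fields on $\mathbb Z^N$ that are functionals of i.i.d. innovations, have a marginal density, and have $L_2$ stability coefficients of order at most $V(m)$. Here $V$ is any positive nonincreasing sequence tending to zero. The field is observed on rectangles of bounded aspect ratio, and the kernel is any probability density. We determine exactly which vanishing bandwidths make the kernel estimator $L_1$ consistent in probability for all such fields. For nonincreasing bandwidths that shrink by at most a constant factor when the sample size doubles, we also determine which ones give almost sure consistency. The two criteria differ in general. The conditions of the independent case suffice for the whole class if and only if $\sum_m m^{-1}(m^{2N}V(m)^d)^{1/(d+2)}<\infty$.

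*AMS subject classifications.* Primary 62G07, 62G20; Secondary 60G60.
*Key words and phrases.* Bandwidth, kernel density estimator, $L_1$ consistency, near-epoch dependence, random field.

## 1 Introduction

Many spatial models describe the observation at a site as a function of independent shocks whose influence fades with distance. Such models need not be mixing, and pairs of observations need not have a joint density. This paper determines how much smoothing a kernel estimator of the marginal density needs when only the rate of fading is known.

Let $\{e_i,\ i\in\mathbb Z^N\}$ be i.i.d. random vectors, and consider the $\mathbb R^d$-valued field
$$X_j=g(e_{j-i},\ i\in\mathbb Z^N),\qquad j\in\mathbb Z^N,\tag{1.1}$$
where $g$ is measurable and $X_0$ is integrable with density $f$. Write $|i|$ for the maximum norm of a site and $\|\cdot\|$ for the Euclidean norm. The *stability coefficients* of the field are
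$$v(m):=\mathrm E\|X_0-X_0^{(m)}\|^2,\qquad X_j^{(m)}:=\mathrm E\big[X_j\mid e_i,\ |i-j|\le m\big],\qquad m\ge1.$$

The field is observed on $\mathcal I_{\mathbf n}:=\prod_{k=1}^N\{1,\dots,n_k\}$, which has $\hat{\mathbf n}:=n_1\cdots n_N$ sites. We fix $C_0\ge1$ and let $\mathbf n$ range over the indices with $\max n_k\le C_0\min n_k$. Limits are taken as $\hat{\mathbf n}\to\infty$. For a kernel $K$, put $K_b(x):=b^{-d}K(x/b)$ and
$$f_{\mathbf n,b}(x):=\frac1{\hat{\mathbf n}}\sum_{j\in\mathcal I_{\mathbf n}}K_b(x-X_j),\qquad J_{\mathbf n}(b):=\int|f_{\mathbf n,b}-f|,\qquad J_{\mathbf n}:=J_{\mathbf n}(b_{\mathbf n}).$$

For i.i.d. data and any probability density $K$, Devroye (1983) proved that three statements are equivalent: $J_{\mathbf n}\to0$ in probability for some $f$; $J_{\mathbf n}\to0$ almost surely for every $f$; and
$$b_{\mathbf n}\to0,\qquad \hat{\mathbf n}b_{\mathbf n}^d\to\infty.\tag{1.2}$$
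No such result holds for all ergodic processes (Györfi and Lugosi 1992; Adams and Nobel 1998). Sufficient conditions are available for strongly mixing fields (Carbon, Hallin and Tran 1996) and for $\mathcal C$-mixing dynamical systems (Hang, Steinwart, Feng and Suykens 2018).

Our starting point is Theorem 2.1 of Hallin, Lu and Tran (2004). For model (1.1), a bounded density and a Lipschitz kernel with a first moment, it gives $J_{\mathbf n}\to0$ in probability when $b_{\mathbf n}\to0$ and
$$v(m)=o(m^{-a}),\qquad \hat{\mathbf n}b_{\mathbf n}^{\,d+2(d+1)N/a}\to\infty.\tag{1.3}$$
When $v$ decays geometrically, it requires $b_{\mathbf n}^d\log\hat{\mathbf n}\to0$ and $\hat{\mathbf n}b_{\mathbf n}^d/(\log\hat{\mathbf n})^N\to\infty$.

For $d=1$ and Lipschitz $f$ and $K$, El Machkouri (2014) obtained convergence of $\mathrm EJ_{\mathbf n}$, with a rate, under (1.2). He assumes $\sum_i|i|^{5N/2}\delta_i<\infty$, where $\delta_i$ is the $L_2$ norm of the change in $X_0$ when $e_{-i}$ is resampled. By the Efron–Stein inequality, this forces $v(m)=o(m^{-5N})$. For $d=N=1$, Dedecker and Prieur (2005) and Dedecker and Merlevède (2017) bound integrated risks in terms of weak versions of the $\beta$-mixing coefficients. For causal processes with a bounded density, the usual coupling bound makes those coefficients summable when $\sum_m v(m)^{1/3}<\infty$.

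We give conditions that are necessary and sufficient for consistency throughout the class of fields with $v=O(V)$, for every rate $V$ and all $d$ and $N$. Theorem 2.1 treats convergence in probability for all vanishing bandwidths. Theorem 2.2 treats almost sure convergence for bandwidths with the regularity described in the abstract. Neither theorem requires $f$ or $K$ to be bounded or smooth. They have the following consequences.

- For $a\ne2N/d$, the exponent in (1.3) becomes $\max(d,2N/a)$. At $a=2N/d$, the exact condition is $\hat{\mathbf n}b_{\mathbf n}^d/(\log\hat{\mathbf n})^{1+d/2}\to\infty$.
- For $a>2N/d$, and hence under geometric decay, (1.2) gives almost sure consistency. For $d=N=1$, it is enough that $\sum_m(v(m)/m)^{1/3}<\infty$.
- For $a<2N/d$, Devroye's equivalence of weak and strong consistency fails.

We do not study rates of convergence.

The positive results come from truncating at all dyadic distances at once, with radii chosen to minimize the number of nearly coincident observations. This is a multiscale form of the balance between Chebyshev's inequality and a small-ball probability that underlies coupling bounds such as those of Dedecker and Prieur. The reduction from kernels to histograms follows Devroye (1983). The idea of defeating an estimator along a subsequence by a construction in stages is familiar from the ergodic counterexamples cited above. Here the stages must also respect a prescribed stability rate.

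Section 2 states the results, and Section 3 applies them to linear fields. Section 4 contains the truncation argument, and Section 5 the almost sure estimates. Section 6 constructs the counterexamples. Section 7 assembles the proofs.

## 2 Assumptions and main results

Fix $d$, $N$ and a positive nonincreasing sequence $V(m)\to0$. For $t\ge1$, define
$$\Phi(t):=\Bigg(\sum_{1\le m\le t^{1/N}}\frac{\big(m^{2N}V(m)^d\big)^{1/(d+2)}}{m}\Bigg)^{(d+2)/2}.$$
In the worst case, $\hat{\mathbf n}/\Phi(\hat{\mathbf n})$ plays the role of the sample size.

**Assumption 2.1** The kernel $K$ is a probability density on $\mathbb R^d$.

**Assumption 2.2** The field has the form (1.1), $X_0$ is integrable and has a density, and $\sup_{m\ge1}v(m)/V(m)<\infty$.

Let $\mathcal C(V)$ be the class of fields satisfying Assumption 2.2, with $g$ and the innovation law arbitrary. Every square integrable field (1.1) with a density belongs to some $\mathcal C(V)$.

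**Assumption 2.3** The bandwidth satisfies $\hat{\mathbf n}b_{\mathbf n}^d/\Phi(\hat{\mathbf n})\to\infty$.

The last two assumptions concern almost sure convergence only.

**Assumption 2.4** We have $b_{\mathbf n}=b(\hat{\mathbf n})$, where the positive sequence $b(t)$ is nonincreasing, tends to zero, and satisfies $\inf_t b(2t)/b(t)>0$.

**Assumption 2.5** The sequence $b(t)$ satisfies
$$\sum_{m\ge1}\frac{V(m)-V(m+1)}{b(m^N)^2}<\infty.$$

The positive results are uniform in the bandwidth. Take any deterministic $\bar b_{\mathbf n}\ge b_{\mathbf n}$ tending to zero, and put
$$J_{\mathbf n}^*:=\sup\{J_{\mathbf n}(b):\ b_{\mathbf n}\le b\le\bar b_{\mathbf n}\}.$$
This is measurable because $J_{\mathbf n}(b)$ is continuous in $b$. It bounds the error of every data-driven bandwidth in that interval.

**Theorem 2.1** *Let Assumption 2.1 hold, and let $b_{\mathbf n}\to0$.*

*(i) If Assumption 2.3 holds, then $\mathrm EJ^*_{\mathbf n}\to0$ for every field in $\mathcal C(V)$.*

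*(ii) If Assumption 2.3 fails, then $\mathcal C(V)$ contains a field, with $X_0$ uniform on the unit cube, for which $J_{\mathbf n}$ does not tend to zero in probability.*

**Theorem 2.2** *Let Assumptions 2.1 and 2.4 hold.*

*(i) If Assumptions 2.3 and 2.5 hold, then $J^*_{\mathbf n}\to0$ almost surely for every field in $\mathcal C(V)$.*

*(ii) If Assumption 2.5 fails, then $\mathcal C(V)$ contains a field, with $X_0$ uniform on the unit cube, for which $\limsup J_{\mathbf n}=2$ almost surely.*

*Thus $J_{\mathbf n}\to0$ almost surely for every field in $\mathcal C(V)$ if and only if Assumptions 2.3 and 2.5 both hold.*

The proof of Theorem 2.1(i) does not use the shape of $\mathcal I_{\mathbf n}$, so that part holds for arbitrary sets of $\hat{\mathbf n}$ sites.

The first corollary identifies the classes that behave like independent data. It needs no regularity of the bandwidth.

**Corollary 2.1** *Under Assumption 2.1, the following are equivalent.*

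*(a) $\sum_{m\ge1}m^{-1}\big(m^{2N}V(m)^d\big)^{1/(d+2)}<\infty$.*

*(b) Every bandwidth satisfying (1.2) gives $J_{\mathbf n}\to0$ in probability for every field in $\mathcal C(V)$.*

*(c) Every bandwidth satisfying (1.2) gives $J_{\mathbf n}\to0$ almost surely for every field in $\mathcal C(V)$.*

**Corollary 2.2** *Let Assumption 2.1 hold, let $V(m)=m^{-a}$ with $a>0$, and let $b_{\mathbf n}\to0$. The table gives necessary and sufficient conditions for $J_{\mathbf n}\to0$ throughout $\mathcal C(V)$.*

| Decay | In probability | Almost surely, under Assumption 2.4 |
|---|---|---|
| $a>2N/d$ | $\hat{\mathbf n}b_{\mathbf n}^d\to\infty$ | the same condition |
| $a=2N/d$ | $\hat{\mathbf n}b_{\mathbf n}^d/(\log\hat{\mathbf n})^{1+d/2}\to\infty$ | the same condition |
| $a<2N/d$ | $\hat{\mathbf n}b_{\mathbf n}^{2N/a}\to\infty$ | $\sum_m m^{-a-1}b(m^N)^{-2}<\infty$ |

For example, let $a<2N/d$ and $b(t)=t^{-a/(2N)}(\log t)^\gamma$ for large $t$. Weak consistency holds throughout the class exactly when $\gamma>0$, and strong consistency exactly when $\gamma>1/2$.

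## 3 Linear random fields

Let $X_j=\sum_i\psi_ie_{j-i}$, where the innovations are centred with covariance $\sigma^2I$ and the matrices $\psi_i$ have square summable Frobenius norms. Then
$$v(m)=\sigma^2\sum_{|i|>m}\|\psi_i\|^2.$$
If $\|\psi_i\|=O(|i|^{-\delta})$ with $\delta>N/2$, then $v(m)=O(m^{-a})$ with $a=2\delta-N$. Hallin, Lu and Tran (2004) consider product decay, $\|\psi_i\|=O\big(\prod_k(1+|i_k|)^{-\delta_k}\big)$ with all $\delta_k>1/2$, which gives $a=2\min_k\delta_k-1$. In both cases, provided $X_0$ has a density, the conditions of Corollary 2.2 are sufficient for consistency. Corollary 2.1 gives the following.

**Corollary 3.1** *Suppose that the linear field has a marginal density, and that Assumption 2.1 and (1.2) hold. Then $J_{\mathbf n}\to0$ almost surely if $\delta>N/2+N/d$ in the first case, or if $\min_k\delta_k>1/2+N/d$ in the second. In particular, this holds for geometrically decaying coefficients.*

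The innovations may be discrete. The necessity statements of Section 2 concern the full class $\mathcal C(V)$, and we do not assert them for its linear members.

## 4 Preliminaries and lemmas

The letters $c,C$ denote positive constants that may change from line to line, and $\lambda$ is Lebesgue measure. For $k\ge0$, write
$$Y_j^k:=X_j^{(2^k)},\quad v_k:=v(2^k),\quad V_k:=V(2^k),\quad s_k:=(2^{2kN}V_k^d)^{1/(d+2)},\quad S_k:=\sum_{l=0}^ks_l.$$
The *level* of $\mathbf n$ is the integer $L$ with $2^{LN}\le\hat{\mathbf n}<2^{(L+1)N}$. Grouping the terms of $\Phi$ into dyadic blocks, and using $V\downarrow0$, we get
$$\Phi(\hat{\mathbf n})\asymp S_L^{(d+2)/2},\qquad S_k^{(d+2)/2}=o(2^{kN})\quad(k\to\infty).\tag{4.1}$$

Let $\mathcal P_h$ be the partition of $\mathbb R^d$ into the cubes $h(z+[0,1)^d)$, $z\in\mathbb Z^d$. Define
$$D_{\mathbf n}(k,h):=\sum_{Q\in\mathcal P_h}\Big|\frac1{\hat{\mathbf n}}\#\{j\in\mathcal I_{\mathbf n}:Y_j^k\in Q\}-\mathrm P(Y_0^k\in Q)\Big|,$$
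$$F_{\mathbf n}(k,h):=\frac1{\hat{\mathbf n}}\#\{j\in\mathcal I_{\mathbf n}:\|X_j-Y_j^k\|>h\}.$$
Finally, let $\omega(r):=\sup_{\|z\|\le r}\|K(\cdot+z)-K\|_1$. Translation is continuous in $L_1$, so $\omega(r)\to0$ as $r\to0$, and $\|K_b*f-f\|_1\to0$ as $b\to0$. Assumptions 2.1 and 2.2 are in force in this section and the next.

**Lemma 4.1** *For all $b,h>0$ and $k\ge0$,*
$$J_{\mathbf n}(b)\le\|K_b*f-f\|_1+2\omega\big((1+\sqrt d)h/b\big)+D_{\mathbf n}(k,h)+2F_{\mathbf n}(k,h)+2v_k/h^2.$$

**Proof.** Let $z_j$ be the lower corner of the cube of $\mathcal P_h$ containing $Y_j^k$. Then
$$\|K_b(\cdot-X_j)-K_b(\cdot-z_j)\|_1\le\omega\big((1+\sqrt d)h/b\big)+2\cdot\mathbf 1\{\|X_j-Y_j^k\|>h\}.$$
Use this to replace $X_j$ by $z_j$ in $f_{\mathbf n,b}$, and $X_0$ by $z_0$ in $K_b*f=\mathrm EK_b(\cdot-X_0)$. The two resulting functions are within $D_{\mathbf n}(k,h)$ of each other in $L_1$. Chebyshev's inequality gives the last term. □

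The next lemma is the main estimate.

**Lemma 4.2** *There are numbers $\tau(\varepsilon)$ and $C_\varepsilon$, $0<\varepsilon<1$, with $\tau(\varepsilon)\to0$ as $\varepsilon\to0$, such that*
$$\mathrm ED_{\mathbf n}(k,h)\le\tau(\varepsilon)+C_\varepsilon\Bigg(\frac{2^{kN}}{\hat{\mathbf n}}+\frac{S_k^{(d+2)/2}}{\hat{\mathbf n}h^d}\Bigg)^{1/2}$$
*for all $k\ge0$, all $0<h\le1$, and every set of $\hat{\mathbf n}$ sites in place of $\mathcal I_{\mathbf n}$.*

**Proof.** For $0\le l\le k$, put
$$r_l:=h+\Big(\frac{S_kV_l}{\varepsilon s_l}\Big)^{1/2}.$$
Since $V_l/s_l=(2^{-lN}V_l)^{2/(d+2)}$, the $r_l$ are nonincreasing and $2^{lN}(V_l/s_l)^{d/2}=s_l$. Hence
$$\sum_{l\le k}\frac{V_l}{r_l^2}\le\varepsilon,\qquad\sum_{l\le k}2^{lN}r_l^d\le C_\varepsilon\big(2^{kN}h^d+S_k^{(d+2)/2}\big).\tag{4.2}$$
Call $Q\in\mathcal P_{r_l}$ *$l$-light* if $\mathrm P(Y_0^l\in Q)\le r_l^d/\varepsilon$. Let $G_j$ be the event that, for every $l\le k$,
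$$\|Y_j^k-Y_j^l\|\le2r_l\quad\text{and}\quad Y_j^l\text{ lies in an $l$-light cube}.$$
This event depends only on the innovations within distance $2^k$ of $j$.

(a) *The probability of $G_0^c$.* Let $B_l:=\{\|X_0-Y_0^l\|>r_l\}$. By (4.2), $\sum_{l\le k}\mathrm P(B_l)\le C\varepsilon$. Outside $\bigcup_lB_l$, the first requirement in $G_0$ holds for all $l$.

Let $\mathcal Q_l$ consist of the cubes $Q\in\mathcal P_{r_l}$ with
$$\mathrm P(Y_0^l\in Q,\ B_l)\ge\tfrac12\mathrm P(Y_0^l\in Q).$$
The probability that $Y_0^l$ falls in one of them is at most $2\mathrm P(B_l)$.

Now suppose that $Q$ is neither $l$-light nor in $\mathcal Q_l$, and let $3Q$ be the concentric closed cube with three times the side. On $\{Y_0^l\in Q\}\setminus B_l$ we have $X_0\in3Q$. Therefore
$$\int_{3Q}f\ge\mathrm P(Y_0^l\in Q,\ B_l^c)>\frac{r_l^d}{2\varepsilon}.$$
Let $f^*(x)$ be the supremum of the averages of $f$ over cubes containing $x$. The last display shows that $f^*>(2\cdot3^d\varepsilon)^{-1}$ on $3Q$. Altogether,
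$$\mathrm P(G_0^c)\le C\varepsilon+\mathrm P\big(f^*(X_0)>(2\cdot3^d\varepsilon)^{-1}\big).\tag{4.3}$$
The right side does not depend on $k$ or $h$. It tends to zero with $\varepsilon$, because $f^*$ is finite almost everywhere by the Hardy–Littlewood maximal theorem.

(b) *Coincidences.* Let $\pi_j$ be the probability that $G_0\cap G_j$ occurs and $Y_0^k,Y_j^k$ lie in the same cube of $\mathcal P_h$. Suppose that $2^{l+1}<|j|\le2^{l+2}$ with $0\le l<k$. Then $Y_0^l$ and $Y_j^l$ are independent. On the event defining $\pi_j$, we have $\|Y_0^l-Y_j^l\|_\infty\le5r_l$, and $Y_j^l$ lies in an $l$-light cube. Given $Y_0^l$, at most $11^d$ cubes are possible, so $\pi_j\le11^dr_l^d/\varepsilon$. For $|j|\le2$ we use $\pi_j\le1$. Since $S_k\ge s_0>0$, (4.2) gives
$$\sum_{|j|\le2^{k+1}}\pi_j\le C_\varepsilon\big(2^{kN}h^d+S_k^{(d+2)/2}\big).\tag{4.4}$$

(c) *Conclusion.* Replace $\mathbf 1\{Y_j^k\in Q\}$ by $\xi_j(Q):=\mathbf 1\{Y_j^k\in Q\}\mathbf 1_{G_j}$ in both the empirical and the expected frequencies. This changes $\mathrm ED_{\mathbf n}$ by at most $2\mathrm P(G_0^c)$. The variables $\xi_i(Q)$ and $\xi_j(Q)$ are independent when $|i-j|>2^{k+1}$. For other pairs, their covariance is at most $\mathrm E\xi_i(Q)\xi_j(Q)$. Hence
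$$\sum_{Q\in\mathcal P_h}\operatorname{Var}\Big(\frac1{\hat{\mathbf n}}\sum_{j\in\mathcal I_{\mathbf n}}\xi_j(Q)\Big)\le\frac1{\hat{\mathbf n}}\sum_{|j|\le2^{k+1}}\pi_j.$$
By Markov's inequality, the cubes that miss $[-1/\varepsilon,1/\varepsilon]^d$ contribute at most $2\varepsilon\mathrm E\|X_0\|$ to the expected discrepancy. There are at most $(4/(\varepsilon h))^d$ other cubes. Apply the Cauchy–Schwarz inequality to these, and use (4.3) and (4.4). □

## 5 Blocking and exponential inequalities

In this section, Assumptions 2.3–2.5 also hold. Put $\beta_k:=b(2^{kN})$. Under Assumption 2.4 we have $c\beta_k\le\beta_{k+1}\le\beta_k$, so Assumption 2.5 is equivalent to
$$\sum_{k\ge0}(V_k-V_{k+1})/\beta_k^2<\infty.\tag{5.1}$$
We first choose a block length for each level.

**Lemma 5.1** *We have $\|X_0-Y_0^k\|/\beta_k\to0$ almost surely. Moreover, there are integers $0\le u_L\le L$ and a number $q>0$ such that, with $k_L:=L-u_L$,*
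$$\sum_L2^{-qu_L}<\infty,\qquad v_{k_L}-v_L\le2^{-u_L}\beta_L^2,\qquad v_{k_L}/\beta_L^2\to0.\tag{5.2}$$

**Proof.** For any sequence $x_k\downarrow0$, Tonelli's theorem gives
$$\sum_{k\ge0}(x_k-x_{k+1})\beta_k^{-2}=x_0\beta_0^{-2}+\sum_{k\ge1}x_k(\beta_k^{-2}-\beta_{k-1}^{-2}).$$
The right side is nondecreasing in each $x_k$. Since $v_k\le CV_k$, (5.1) shows that the numbers $\alpha_k:=(v_k-v_{k+1})/\beta_k^2$ are summable.

The martingale differences $(Y_0^{k+1}-Y_0^k)/\beta_k$ have second moments $\alpha_k$, so their series converges almost surely. Let $\rho_k$ be its tail from index $k$. Summation by parts gives $\|X_0-Y_0^k\|\le2\beta_k\sup_{l\ge k}\|\rho_l\|$, which proves the first assertion.

Let $u_L$ be the largest $u\in\{0,\dots,L\}$ with $v_{L-u}-v_L\le2^{-u}\beta_L^2$. For each $u\ge1$,
$$\sum_{L\ge u}\frac{v_{L-u}-v_L}{\beta_L^2}\le C^u\sum_{L\ge u}\ \sum_{k=L-u}^{L-1}\alpha_k\le uC^u\sum_k\alpha_k.$$
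If $u_L<u\le L$, the $L$-th term on the left exceeds $2^{-u}$. Thus, for some constant $C_1$,
$$\#\{L:u_L<u\}\le u+u(2C)^u\sum_k\alpha_k\le C_1^u.$$
It follows that $u_L\to\infty$, and that $\sum_L2^{-qu_L}<\infty$ when $2^q>C_1$. Finally, $v_{k_L}/\beta_L^2\le2^{-u_L}+\sum_{k\ge L}\alpha_k\to0$. □

Fix $\theta\in(0,1)$ and put $h_L:=\theta\beta_L$. Choose an integer $\ell\ge2$ with $2^\ell\ge2C_0$. Every rectangle of level $L$ lies in $\Gamma_L:=\{1,\dots,2^{L+\ell}\}^N$ and fills at least a fixed fraction of it. In the next two lemmas, $L$ is the level of $\mathbf n$.

**Lemma 5.2** *We have $F_{\mathbf n}(k_L,h_L)\to0$ almost surely.*

**Proof.** It suffices to treat the proportion of $j\in\Gamma_L$ with $\|X_j-Y_j^{k_L}\|>h_L$. Fix $\eta>0$, and then an integer $u$ with $\eta2^{uN}\ge q$. Take $L$ so large that $u_L\ge u$. We pass from $X_j$ to $Y_j^{k_L}$ through $Y_j^{L-u}$.

Let $E_j(L_0)$ be the event that $\|X_j-Y_j^{L-u}\|>h_L/2$ for some $L\ge L_0$. Since $\beta_{L-u}\le C^u\beta_L$, Lemma 5.1 gives $\mathrm P(E_0(L_0))\to0$ as $L_0\to\infty$. The indicators of the $E_j(L_0)$ form a stationary ergodic field. By the ergodic theorem for cubes (Krengel 1985, Chapter 6), their average over $\Gamma_L$ tends almost surely to $\mathrm P(E_0(L_0))$. Hence the proportion of $j\in\Gamma_L$ with $\|X_j-Y_j^{L-u}\|>h_L/2$ tends to zero almost surely.

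Next let $\zeta_j:=\mathbf 1\{\|Y_j^{L-u}-Y_j^{k_L}\|>h_L/2\}$, and let $\bar\zeta_L$ be its average over $\Gamma_L$. By orthogonality and (5.2),
$$p:=\mathrm E\zeta_0\le4\theta^{-2}2^{-u_L}.$$
Split $\Gamma_L$ into residue classes modulo $2^{L-u+2}$ in each coordinate. Each class carries $M:=2^{(u+\ell-2)N}$ independent variables $\zeta_j$, and $M\bar\zeta_L$ is the average of the class sums. If $p>0$, the convexity argument of Hoeffding (1963) gives $\mathrm Ep^{-M\bar\zeta_L}\le(2-p)^M$. Therefore
$$\mathrm P(\bar\zeta_L>\eta)\le2^Mp^{\eta M}\le2^Mp^q,$$
and this is trivially true if $p=0$. Since $M$ does not depend on $L$, the bound is summable by (5.2). So $\limsup\bar\zeta_L\le\eta$ almost surely, and $\eta$ is arbitrary. □

**Lemma 5.3** *We have $D_{\mathbf n}(k_L,h_L)\to0$ almost surely.*

**Proof.** Fix an integer $u\ge1$. For $L\ge u$, obtain $\mathbf n'$ from $\mathbf n$ by rounding each coordinate up to a multiple of $2^{L-u}$. Then $\mathcal I_{\mathbf n}\subset\mathcal I_{\mathbf n'}\subset\Gamma_L$, and
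$$|D_{\mathbf n}(k_L,h_L)-D_{\mathbf n'}(k_L,h_L)|\le2(\hat{\mathbf n}'-\hat{\mathbf n})/\hat{\mathbf n}'\le C2^{-u}.\tag{5.3}$$
At most $2^{(u+\ell)N}$ different $\mathbf n'$ arise at each level. Assumption 2.3 and (4.1) give $S_L^{(d+2)/2}/(2^{LN}h_L^d)\to0$. Since also $u_L\to\infty$, Lemma 4.2 shows that $\mathrm ED_{\mathbf n'}(k_L,h_L)\to0$, uniformly over these $\mathbf n'$.

We use McDiarmid's (1989) inequality, which Devroye (1991) applied to the $L_1$ error for independent data. It states that if a function $H$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then
$$\mathrm P(H-\mathrm EH\ge\eta)\le\exp\Big(-2\eta^2\Big/\sum_ic_i^2\Big).$$
Group the innovations into cubes of side $2^{k_L}$. At most $C2^{u_LN}$ groups affect $D_{\mathbf n'}(k_L,h_L)$. Each group affects at most $3^N2^{k_LN}$ of the $Y_j^{k_L}$, so it changes $D_{\mathbf n'}$ by at most $C2^{-u_LN}$. For each $\eta>0$ and large $L$, it follows that
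$$\mathrm P\big(D_{\mathbf n'}(k_L,h_L)>2\eta\big)\le\exp(-c\eta^22^{u_LN})\le C_\eta2^{-qu_L}.$$
Sum over $\mathbf n'$ and $L$, and apply the Borel–Cantelli lemma. Then let $\eta\to0$, and let $u\to\infty$ in (5.3). □

## 6 Two constructions

In this section the innovations are uniform on $[0,1]$. By splitting its binary digits, we regard each innovation as a countable family of independent uniform *components*. Assumption 2.1 remains in force. To bound $v(m)$ we may use any function of $\{e_i,\ |i|\le m\}$ in place of $X_0^{(m)}$, since conditional expectation minimizes the squared error.

### 6.1 Failure in probability

Suppose that, along an infinite set $\mathcal N$ of indices,
$$\hat{\mathbf n}b_{\mathbf n}^d\to\infty\qquad\text{and}\qquad\hat{\mathbf n}b_{\mathbf n}^d\le M_0\Phi(\hat{\mathbf n}).\tag{6.1}$$
We will let a sparse set of sites attract the values of other sites. The attraction acts at many distances, with radii of the same form as in Lemma 4.2.

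Call a $[0,1)^d$-valued field $Z$ of the form (1.1) *$R$-local* if $Z_j$ depends only on finitely many components of the $e_i$ with $|i-j|\le R$. Call it *symmetric* if its law is unchanged when any given binary digit of any given coordinate is flipped at all sites. Such flips permute the dyadic cubes of each size, and together they act transitively on them. A symmetric field therefore has a uniform marginal.

**Lemma 6.1** *Under (6.1), there are $c_*>0$ and $C_*<\infty$ with the following property. Let $R\ge1$, let $Z$ be symmetric and $R$-local, and let $\delta\in(0,1)$. For every sufficiently large $\mathbf n\in\mathcal N$ there is a symmetric field $Z'$, $R'$-local for some $R'>R$, such that:*

*(i) $\|Z'_j-Z_j\|\le\delta$ for all $j$;*

*(ii) the stability coefficients of $Z'$ are at most $C_*V(m)$ for $m\ge R$;*

*(iii) $\mathrm EJ_{\mathbf n}\ge c_*$ for the field $Z'$.*

**Proof.** Let $L$ be the level of $\mathbf n$, and put $T:=A\hat{\mathbf n}b_{\mathbf n}^d$, where $A\ge1$ will be fixed at the end. The constants below do not depend on $A$, $Z$, $R$ or $\delta$. By (6.1) and (4.1),
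$$T\to\infty,\qquad T\le CAS_L^{(d+2)/2},\qquad S_L\to\infty.\tag{6.2}$$

(a) *The radii.* Let $k_*$ be the largest integer with $S_{k_*}\le S_L/2$. Then $k_*<L$ and $k_*\to\infty$. Since $S_L<2S_{k_*+1}$, (4.1) and (6.2) give $T=o(2^{k_*N})$.

Put $w_k:=V_k-V_{k+1}$ for $k<L$, and $w_L:=V_L$. Let $\mathcal K:=\{k:k_*<k\le L,\ w_k>0\}$. For $k\in\mathcal K$, let $r_k$ be the largest integer power of $2$ not exceeding $(Tw_k2^{-kN})^{1/(d+2)}$. For large $\mathbf n$ we have
$$\sqrt d\max_{k\in\mathcal K}r_k\le\delta,\qquad2^{k_*-1}\ge2R,\qquad T\ge(4R+1)^N.\tag{6.3}$$
Define
$$H_k:=\{i:2^{k-2}<|i|\le2^{k-1}\},\qquad q_k:=\frac{\#H_k\,r_k^d}{T},\qquad\bar q:=\sum_{k\in\mathcal K}q_k.$$
Since $\#H_k\asymp2^{kN}$,
$$q_kr_k^2\le Cw_k,\qquad q_k\ge cT^{-2/(d+2)}(2^{2kN}w_k^d)^{1/(d+2)}.\tag{6.4}$$
We have $V_k=\sum_{l=k}^Lw_l$, and $x\mapsto x^{d/(d+2)}$ is subadditive. Hence
$$\frac{S_L}2\le\sum_{k_*<k\le L}s_k\le\sum_{k_*<k\le l\le L}(2^{2kN}w_l^d)^{1/(d+2)}\le C\sum_{l\in\mathcal K}(2^{2lN}w_l^d)^{1/(d+2)}.$$
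With (6.2) and (6.4), this yields
$$\bar q\ge c_1A^{-2/(d+2)}\quad\text{for some }c_1\in(0,1].\tag{6.5}$$

(b) *The field.* Using a component on which $Z$ does not depend, declare each site a *centre* with probability $1/T$, independently. Say that $i$ is a *candidate of order $k\in\mathcal K$* for $j$ if $i$ is a centre, $i-j\in H_k$, and $Z_i,Z_j$ lie in the same cube of $\mathcal P_{r_k}$.

If $j$ has candidates, choose one of least order, breaking ties lexicographically, and set $Z'_j:=Z_i$ for the chosen $i$. Otherwise set $Z'_j:=Z_j$. This defines a local field of the form (1.1). Flipping a digit of $Z$ at all sites leaves the candidates unchanged, so $Z'$ is symmetric. Property (i) follows from (6.3).

If $i\in H_k$, then $|i|>2R$, so $Z_i$ is independent of $Z_0$. The expected number of candidates of order $k$ for site $0$ is therefore $q_k$.

(c) *Stability.* Let $m\ge R$ and $2^{l-1}\le m<2^l$. Define $W$ in the same way as $Z'_0$, but allow only candidates of order less than $l$. By (6.3), $W$ depends only on innovations within distance $m$ of $0$. It equals $Z'_0$ unless the chosen candidate has some order $k\ge l$. In that case $W=Z_0$, and $\|W-Z'_0\|^2\le dr_k^2$. By (6.4),
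$$\mathrm E\|Z'_0-W\|^2\le d\sum_{k\in\mathcal K,\ k\ge l}q_kr_k^2\le CV_l\le CV(m).$$
This proves (ii).

(d) *The error.* Let $\nu$ be the number of candidates for $0$, so that $\mathrm E\nu=\bar q$. Take distinct $i,i'\in\bigcup_{k\in\mathcal K}H_k$. If $|i-i'|>2R$, then $Z_0,Z_i,Z_{i'}$ are independent and uniform, so the events that $i$ and $i'$ are candidates are independent. Otherwise, the probability that both are candidates is at most $1/T$ times the probability that $i$ is. Thus
$$\mathrm E\nu^2\le\bar q^2+\bar q+\bar q(4R+1)^N/T\le\bar q^2+2\bar q.$$
By the Cauchy–Schwarz inequality and (6.5),
$$\mathrm P(\nu\ge1)\ge\frac{\bar q}{\bar q+2}\ge\frac{c_1}3A^{-2/(d+2)}.$$

Choose $\kappa$ with $\int_{\|x\|\le\kappa}K\ge1/2$. Let $U$ be the union of the balls of radius $\kappa b_{\mathbf n}$ around the values $Z_i$, where $i$ runs over the centres within distance $2^L$ of $\mathcal I_{\mathbf n}$. At most $C\hat{\mathbf n}$ sites lie within that distance, so
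$$\mathrm E\lambda(U)\le C\hat{\mathbf n}b_{\mathbf n}^d/T=C/A.$$
Each $j\in\mathcal I_{\mathbf n}$ that has a candidate contributes at least $1/(2\hat{\mathbf n})$ to $\int_Uf_{\mathbf n,b_{\mathbf n}}$. Since $f\le1$,
$$\mathrm EJ_{\mathbf n}\ge\mathrm E\int_U(f_{\mathbf n,b_{\mathbf n}}-f)\ge\frac{c_1}6A^{-2/(d+2)}-\frac CA.$$
As $2/(d+2)<1$, we can fix $A$ so that the right side is positive. This value is $c_*$. □

**Lemma 6.2** *Under (6.1), $\mathcal C(V)$ contains a field with uniform marginal for which $\limsup\mathrm EJ_{\mathbf n}>0$.*

**Proof.** Start with an i.i.d. uniform field $Z^0$, and put $R_0:=1$ and $\delta_0:=1$. For $s\ge1$, apply Lemma 6.1 to $Z^{s-1}$ with a tolerance
$$\delta_s\le\min\{\delta_{s-1}/2,\ V(R_{s-1})^{1/2}\}.$$
For $s\ge2$, also require $\omega(2\delta_s/b_{\mathbf n_{s-1}})\le c_*/2$. This produces an index $\mathbf n_s\in\mathcal N$ with $\hat{\mathbf n}_s\ge s$, and a symmetric $R_s$-local field $Z^s$ with $R_s\ge R_{s-1}+1$.

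The limit $X_j:=\lim_sZ_j^s$ has the form (1.1) and a uniform marginal, and $\|X_j-Z_j^s\|\le2\delta_{s+1}$. For $R_{s-1}\le m<R_s$,
$$v(m)^{1/2}\le(C_*V(m))^{1/2}+2\delta_{s+1}\le(C_*^{1/2}+2)V(m)^{1/2}.$$
So $X\in\mathcal C(V)$. At the index $\mathbf n_s$, the estimators built from $X$ and from $Z^s$ differ in $L_1$ by at most $\omega(2\delta_{s+1}/b_{\mathbf n_s})\le c_*/2$. Hence $\mathrm EJ_{\mathbf n_s}\ge c_*/2$ for $X$. □

### 6.2 Almost sure failure

The second construction uses rare events that affect an entire sampling region.

**Lemma 6.3** *Suppose that Assumption 2.4 holds and Assumption 2.5 fails. Then $\mathcal C(V)$ contains a field with uniform marginal for which $\limsup J_{\mathbf n}=2$ almost surely.*

**Proof.** Now put $w_k:=V_k-V_{k+1}$ for all $k$, so that $\sum_kw_k/\beta_k^2=\infty$. A divergent nonnegative series stays divergent after multiplication by a suitable null sequence. We can therefore choose $\gamma_k\to0$ with $\gamma_k\ge\max(\beta_k,\beta_k^{1/2})$ and $\sum_k\gamma_k^2w_k/\beta_k^2=\infty$. The nonnegative integers $t_k:=\lfloor\log_2(\gamma_k/\beta_k)\rfloor$ then satisfy
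$$t_k\to\infty,\qquad2^{t_k}\beta_k\to0,\qquad\sum_k4^{t_k}w_k=\infty.$$
In the same way, choose $0\le p_k\le\min(1,4^{t_k}w_k)$ with $p_k\to0$ and $\sum_kp_k=\infty$.

(a) *The field.* Each site $i$ carries uniform vectors $U_i$ and $U_{i,k}$, $k\ge0$, in $[0,1)^d$. Each pair $(i,k)$ is a *seed* of order $k$ with probability $p_k2^{-kN}$. All these variables are independent. A seed $(i,k)$ *covers* $j$ if $|i-j|\le2^k$.

We define the $t$-th binary digit of $X_j$, a vector in $\{0,1\}^d$. Consider the seeds $(i,k)$ that cover $j$ and have $t_k<t$; there are finitely many. Choose one of largest order, breaking ties lexicographically, and take the $t$-th digit of its vector $U_{i,k}$. If there is no such seed, take the $t$-th digit of $U_j$. Given the seeds, the digits of $X_j$ are independent and uniform, so $X_j$ is uniform.

(b) *Stability.* Let $2^{l-1}\le m<2^l$, and define $W$ in the same way as $X_0$ using only seeds of order less than $l$. Then $W$ depends only on innovations within distance $m$. Its $t$-th digit agrees with that of $X_0$ unless $0$ is covered by a seed of some order $k\ge l$ with $t_k<t$. A site is covered by a seed of order $k$ with probability at most $3^Np_k$. Hence
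$$v(m)\le3^Nd\sum_{k\ge l}p_k4^{-t_k}\le3^NdV_l\le3^NdV(m).$$

(c) *Bad scales recur.* Let $\Lambda_k:=\{1,\dots,2^k\}^N$. Let $E_k$ be the event that exactly one seed of order $k$ lies within distance $2^k$ of $\Lambda_k$, and that it lies in $\Lambda_k$. This seed then covers all of $\Lambda_k$. The $E_k$ are independent and $\mathrm P(E_k)\ge p_k(1-3^Np_k)$, so almost surely infinitely many of them occur.

Let $E'_k$ be the event that every seed of order greater than $k$ covers either all of $\Lambda_k$ or none of it. For $l>k$, at most $C2^k2^{l(N-1)}$ positions of a seed of order $l$ violate this. Thus
$$1-\mathrm P(E'_k)\le C\sum_{l>k}p_l2^{k-l}\to0.$$
The event $E'_k$ is independent of $(E_0,\dots,E_k)$. Decomposing according to the first $k\ge k_0$ for which $E_k$ occurs, we obtain
$$\mathrm P\Big(\bigcup_{k\ge k_0}(E_k\cap E'_k)\Big)\ge\inf_{k\ge k_0}\mathrm P(E'_k).$$
The right side tends to one as $k_0\to\infty$. So almost surely $E_k\cap E'_k$ occurs infinitely often.

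(d) *The error.* On $E_k\cap E'_k$, for each $t>t_k$, all sites of $\Lambda_k$ take their $t$-th digit from the same seed. The sample on $\Lambda_k$ then has at most $2^{dt_k}$ distinct values. Its bandwidth is $\beta_k$. For fixed $\kappa$, the balls of radius $\kappa\beta_k$ around these values have total volume at most $C(\kappa2^{t_k}\beta_k)^d$. The estimator gives their union a mass of at least $\int_{\|x\|\le\kappa}K$. Therefore, for $\mathbf n=(2^k,\dots,2^k)$,
$$J_{\mathbf n}\ge2\Big(\int_{\|x\|\le\kappa}K-C(\kappa2^{t_k}\beta_k)^d\Big).$$
Let $k\to\infty$ along these scales, and then let $\kappa\to\infty$. Since $J_{\mathbf n}\le2$, the lemma follows. □

## 7 Proofs of the main results

**Proof of Theorem 2.1.** (i) Put $\eta_{\mathbf n}:=\Phi(\hat{\mathbf n})/(\hat{\mathbf n}b_{\mathbf n}^d)$, which tends to zero, and let $L$ be the level of $\mathbf n$. Choose integers $u=u_{\mathbf n}\le L$ with $u\to\infty$ and $2^{uN}\eta_{\mathbf n}\to0$. Put $k:=L-u$. By (4.1),
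$$\Big(\frac{V_k}{b_{\mathbf n}^2}\Big)^{d/2}=\frac{s_k^{(d+2)/2}}{2^{kN}b_{\mathbf n}^d}\le C2^{uN}\eta_{\mathbf n}\to0.$$
Fix $\theta\in(0,1)$ and take $h:=\theta b_{\mathbf n}$. Then $\mathrm EF_{\mathbf n}(k,h)\le v_k/h^2\to0$, and Lemma 4.2 gives $\mathrm ED_{\mathbf n}(k,h)\to0$. Taking the supremum over $b$ in Lemma 4.1, we get
$$\limsup\mathrm EJ_{\mathbf n}^*\le2\omega\big((1+\sqrt d)\theta\big).$$
Now let $\theta\to0$.

(ii) There are $M_0$ and an infinite set of indices along which $\hat{\mathbf n}b_{\mathbf n}^d\le M_0\Phi(\hat{\mathbf n})$. If $\hat{\mathbf n}b_{\mathbf n}^d\to\infty$ along this set, Lemma 6.2 applies. Since $J_{\mathbf n}\le2$, it rules out convergence to zero in probability.

Otherwise $\hat{\mathbf n}b_{\mathbf n}^d$ is bounded along a subsequence with distinct sample sizes. Take an i.i.d. uniform field, and assign the bandwidth $t^{-1/(2d)}$ to every other sample size $t$. By Devroye's theorem, the estimator is consistent along those other sizes, but not along the completed sequence. It is therefore inconsistent along the subsequence. □

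**Proof of Theorem 2.2.** For (i), apply Lemma 4.1 with $k=k_L$ and $h=h_L=\theta\beta_L$. At level $L$, every $b\ge b_{\mathbf n}$ satisfies $b\ge\beta_{L+1}\ge c\beta_L$. Lemmas 5.1–5.3 then give $\limsup J^*_{\mathbf n}\le2\omega(C\theta)$ almost surely. Let $\theta\to0$ along a sequence.

Part (ii) is Lemma 6.3. The final assertion follows from (i), (ii) and Theorem 2.1(ii). □

**Proof of Corollary 2.1.** Clearly (c) implies (b). If (a) fails, then $\Phi(\hat{\mathbf n})\to\infty$, while $\Phi(\hat{\mathbf n})=o(\hat{\mathbf n})$ by (4.1). The bandwidth defined by $b_{\mathbf n}^d=\Phi(\hat{\mathbf n})/\hat{\mathbf n}$ then satisfies (1.2) but not Assumption 2.3. So (b) fails by Theorem 2.1(ii).

Now assume (a) and (1.2). We construct a regular bandwidth below $b_{\mathbf n}$. For positive integers $t$, put
$$T(t):=\inf\{\hat{\mathbf n}b_{\mathbf n}^d:\hat{\mathbf n}\ge t\},\qquad\tilde b(t)^d:=\min_{1\le s\le t}T(s)/s.$$
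The sequence $T$ is positive, nondecreasing and unbounded. The sequence $\tilde b$ is nonincreasing, with $\tilde b(\hat{\mathbf n})\le b_{\mathbf n}$ and $\tilde b(2t)^d\ge\tilde b(t)^d/2$. Moreover,
$$t\,\tilde b(t)^d\ge\min\{T(1)\sqrt t,\ T(\lceil\sqrt t\,\rceil)\}\to\infty.$$
Since $\Phi$ is bounded, $\tilde b$ satisfies Assumptions 2.3 and 2.4. It also satisfies (5.1), because $\sum_ks_k<\infty$ and
$$\sum_k\frac{V_k}{\tilde b(2^{kN})^2}\le C\sum_k2^{2kN/d}V_k=C\sum_ks_k^{(d+2)/d}<\infty.$$
Theorem 2.2(i), applied to the interval $[\tilde b(\hat{\mathbf n}),b_{\mathbf n}]$, gives (c). □

**Proof of Corollary 2.2.** In the three cases, $\Phi(t)$ is of order $1$, $(\log t)^{1+d/2}$ and $t^{1-ad/(2N)}$, respectively. Theorem 2.1 then gives the conditions for convergence in probability.

Under Assumption 2.4, Assumption 2.5 is equivalent to the series condition in the last row, and also to $\sum_k2^{-ka}\beta_k^{-2}<\infty$. Under Assumption 2.3, the terms of this last series are $O(2^{-k(a-2N/d)})$ when $a>2N/d$, and $O(k^{-1-2/d})$ when $a=2N/d$. So it converges in both cases. When $a<2N/d$, its convergence forces $2^{ka}\beta_k^2\to\infty$, which is equivalent to Assumption 2.3. Theorem 2.2 completes the proof. □

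## References

[1] Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Annals of Probability* **26**, 794–804.

[2] Carbon, M., Hallin, M. and Tran, L. T. (1996). Kernel density estimation for random fields: the $L_1$ theory. *Journal of Nonparametric Statistics* **6**, 157–170.

[3] Dedecker, J. and Merlevède, F. (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electronic Journal of Statistics* **11**, 981–1021.

[4] Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probability Theory and Related Fields* **132**, 203–236.

[5] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics* **11**, 896–904.

[6] Devroye, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.), Kluwer, Dordrecht, 31–44.

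[7] El Machkouri, M. (2014). Kernel density estimation for stationary random fields. *ALEA* **11**, 259–279.

[8] Györfi, L. and Lugosi, G. (1992). Kernel density estimation from ergodic sample is not universally consistent. *Computational Statistics and Data Analysis* **14**, 437–442.

[9] Hallin, M., Lu, Z. and Tran, L. T. (2004). Kernel density estimation for spatial processes: the $L_1$ theory. *Journal of Multivariate Analysis* **88**, 61–75. Statements are quoted from IAP Technical Report 0207 (2002).

[10] Hang, H., Steinwart, I., Feng, Y. and Suykens, J. A. K. (2018). Kernel density estimation for dynamical systems. *Journal of Machine Learning Research* **19**, 1–49.

[11] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

[12] Krengel, U. (1985). *Ergodic Theorems*. De Gruyter, Berlin.

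[13] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, Cambridge University Press, 148–188.
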